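\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\A}{\mathcal{A}}

\title{Minimum Spanning Trees in Node-Capacitated Networks:\\
Almost Logarithmic Time for Few Weights and for Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{Minimum Spanning Tree} (MST) problem in the \emph{Node-Capacitated Clique}. In this model, each of $n$ nodes can exchange $O(\log n)$ messages of $O(\log n)$ bits per round, messages beyond a node's capacity are dropped, and local computation is free. For polynomially bounded integer weights, Augustine et al.\ compute an MST in $O(\log^4 n)$ rounds. Nowicki reduced this to $O(\log^3 n/\log\log n)$ rounds, and to $O(\log^2 n)$ rounds for unweighted graphs.

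We give a randomized algorithm for the same setting that needs $O(\log n\cdot\log\log n\cdot\log(2K))$ rounds with high probability, where $K$ is the number of distinct edge weights. As in the earlier work, each tree edge is reported by one of its endpoints. We obtain a spanning forest in $O(\log n\log\log n)$ rounds and an exact MST in $O(\log^2 n\log\log n)$ rounds. Moreover, $O(\log n(\log\log n)^2)$ rounds suffice for an exact MST if $K$ is polylogarithmic, and for a $(1+\varepsilon)$-approximate MST if $1/\varepsilon$ is polylogarithmic. All of these problems require $\Omega(\log n/\log\log n)$ rounds.
\end{abstract}

\section{Introduction}

A participant of an overlay network can contact any other participant, but its connection to the underlying infrastructure carries only a few messages at a time. Augustine, Ghaffari, Gmyr, Hinnenthal, Kuhn, Li, and Scheideler~\cite{AGG19} proposed the \emph{Node-Capacitated Clique} to study graph problems under this restriction. A node of high degree has no time to talk to all of its neighbors, so a fast algorithm has to leave most edges of a dense graph unexamined. They showed that a minimum spanning tree can nevertheless be found in $O(\log^4 n)$ rounds. For weights in $\{1,\dots,W\}$, their analysis gives $O(\log^3 n\log W)$ rounds.

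Two of these logarithmic factors have nothing to do with the weights. Bor\r{u}vka's algorithm has $\Theta(\log n)$ steps, and in each step a component has to collect information from all of its nodes. Accordingly, the faster algorithms of Nowicki~\cite{Now18} still have a bound of $O(\log^2 n)$ rounds when all weights are equal.

In this paper we reduce the product of these two factors to $O(\log n\log\log n)$. We also show that $K$ distinct weights cost only a further factor of $O(\log(2K))$. This determines the complexity of spanning forests, of MSTs with polylogarithmically many weights, and of $(1+\varepsilon)$-approximate MSTs for constant $\varepsilon$, up to a factor of $\poly(\log\log n)$.

\subsection{Model and Problem Statement}

We work in the model of~\cite{AGG19}. The node set is $V=\{0,\dots,n-1\}$, and time is divided into synchronous rounds. The \emph{capacity} is $\kappa=\Theta(\log n)$, with a sufficiently large constant. In one round a node may send messages of $O(\log n)$ bits to $\kappa$ nodes of its choice. If more than $\kappa$ messages are addressed to a node, then $\kappa$ of them, chosen arbitrarily, are delivered and the others are lost. Our algorithm overloads nodes on purpose, and it relies on one consequence of this rule: a node that receives fewer than $\kappa$ messages knows that it has missed none. Nodes have private random bits, and local computation is not restricted.

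The input is a simple graph $G=(V,E)$ with weights in $\{1,\dots,W\}$, where $W=\poly(n)$ is known. Every node knows its incident edges and their weights. The number $K$ of distinct weights need not be known. The graph may be disconnected, and MST always means a minimum spanning forest. As in~\cite{AGG19,Now18}, every edge of the output must be reported by at least one of its endpoints.

\subsection{Related Work}

The closest work is that of Nowicki~\cite{Now18}. He computes an MST in $O(\log^2 n\lceil\log\Delta/\log\log n\rceil)$ rounds for maximum degree $\Delta$, and a spanning forest in $O(\log^2 n)$ rounds. He also observed that the model simulates an EREW PRAM with $O(n\log n)$ processors. This yields a spanning forest in $O(\log n)$ rounds if the graph is given as an evenly distributed list of $O(n\log n)$ edges. We use such a simulation throughout.

Hiraoka, Kitamura, and Izumi~\cite{HKI26} study the parameter $K$ in hybrid networks. With standard capacities they obtain a spanning tree in $O(\log n)$ rounds and an MST in $O(K\log n)$ rounds. Their model is incomparable to ours: nodes may use all input edges in every round, but initially know only the identifiers of their neighbors. Pemmaraju and Sardeshmukh~\cite{PS16} compute an MST in the Congested Clique in sublogarithmic time with $n\cdot\poly(\log n)$ messages. There, single nodes collect entire forests, which node capacities rule out.

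We build on several known ideas. Outgoing edges are found with the linear sketches of Ahn, Guha, and McGregor~\cite{AGM12}, and with an interactive variant in the spirit of King, Kutten, and Thorup~\cite{KKT15}. Approximating the MST by rounding its weights is standard and is also used in~\cite{AGM12}. Splitting a spanning tree problem at a median weight goes back at least to Camerini~\cite{Cam78}; see~\cite{WYGS21} for a parallel use. Charging work to all parts except the largest one is due to Hopcroft~\cite{Hop71}.

Letting quickly growing components wait is the \emph{growth control} of Johnson and Metaxas~\cite{JM97}. Our schedule is modeled on the recursive one of Chong and Lam~\cite{CL95}. These PRAM algorithms work on explicit adjacency lists with one processor per edge, which we cannot afford. Finally, addressing several hashed copies of a location and ignoring the overloaded ones is familiar from shared memory simulations~\cite{DM93}.

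\subsection{Our Contribution}

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Runtime & Section\\
\midrule
MST with $K$ distinct weights & $O(\log n\cdot\log\log n\cdot\log(2K))$ & \ref{sec:mst}\\
MST & $O(\log^2 n\log\log n)$ & \ref{sec:mst}\\
Spanning forest & $O(\log n\log\log n)$ & \ref{sec:forest}\\
$(1+\varepsilon)$-approximate MST, $1/\varepsilon\le\poly(\log n)$ & $O(\log n(\log\log n)^2)$ & \ref{sec:approx}\\
Each of the above & $\Omega(\log n/\log\log n)$ & \ref{sec:lower}\\
\bottomrule
\end{tabular}
\caption{Our bounds. The algorithms work on arbitrary graphs with polynomially bounded integer weights and succeed with high probability.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our results. The main one is Theorem~\ref{thm:mst}, and its proof has to overcome two obstacles.

The first is latency. If all sketches are computed in advance, components no longer need to consult their nodes. They still have to add up their sketches and find the component at the far end of a sampled edge. Both operations are slow when many components address the same target. But such components are connected to each other, so high contention is itself progress. We give a primitive that detects contention quickly, and we postpone each merge for a time that depends on its size. A Bor\r{u}vka step then takes $O(\log\log n)$ rounds on average.

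The second obstacle is bandwidth. Splitting at median weights creates many connectivity problems that must be solved together, and a node may work for $\log n$ of them. A full spanning forest sketch has $\Theta(\log^3 n)$ bits per node~\cite{AGM12,NY19}, so sending one per problem would take $\Theta(\log^2 n)$ rounds. We let large components contribute only to the last steps of a problem. The contributions of a node to all of its problems then add up to the size of one full sketch.

\section{Preliminaries}

\subsection{Basic Definitions and Notation}

Logarithms are binary, $h=\lceil\log n\rceil$, and $n$ is sufficiently large. A \emph{word} has $O(\log n)$ bits. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, where the constant $c$ can be chosen freely. We take union bounds over polynomially many such events without comment. Besides Chernoff bounds we use the following case of the tail bound for read-$k$ families.

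\begin{lemma}[Gavinsky, Lovett, Saks, and Srinivasan~\cite{GLSS15}]\label{lem:read}
Let $Z_1,\dots,Z_r\in\{0,1\}$ be functions of independent random variables, each of which influences at most two of the $Z_i$. If $\Pr[Z_i=1]\ge q$ for all $i$, then $\Pr[\sum_i Z_i\le(q-\delta)r]\le e^{-\delta^2r}$ for all $\delta>0$.
\end{lemma}

We describe the algorithm as if all random choices came from a string known to all nodes, with a fresh part for every use. Call a string \emph{good} for an input if it makes the algorithm finish correctly within the claimed time, no matter which messages are dropped. Newman's argument~\cite{New91} removes the shared string. This is the only step that needs more than polynomial local computation.

\begin{lemma}\label{lem:newman}
Suppose that for every input the shared string is good with probability at least $1-n^{-c}$. Then the algorithm can be run with private random bits, $O(\log n)$ additional rounds, and failure probability at most $2n^{-c}$.
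\end{lemma}

\subsection{Communication Primitives}

We need three primitives. They are proved in Appendix~\ref{app:primitives}, together with Lemma~\ref{lem:newman}.

\paragraph{PRAM Simulation.}
Every node runs $O(\log n)$ processors of an EREW PRAM, and these processors can see the node's input. The memory has $\poly(n)$ cells of one word each, which are initially blank.

\begin{lemma}\label{lem:pram}
A step of this PRAM can be simulated in $O(1)$ rounds, w.h.p.
\end{lemma}

An EREW PRAM with a linear number of processors needs logarithmic time to sort~\cite{Col88}, to compute prefix sums, to find a spanning forest and the components of an explicitly given graph~\cite{CHL01}, and to root a forest~\cite{TV85}. On $O(n\log n)$ items, each of these operations therefore takes $O(\log n)$ rounds.

\paragraph{Group Aggregation Problem.}
Every node holds $O(\log n)$ records, each with a key of $O(1)$ words and a vector of $O(\log n)$ words. Each record is to learn the coordinatewise aggregate of all vectors with its key. The aggregate is given by an associative and commutative operation such as sum, XOR, or minimum.

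\begin{lemma}\label{lem:group}
Any Group Aggregation Problem can be solved in $O(\log n)$ rounds, w.h.p.
\end{lemma}

In particular, any number of records can look up the same table entry within this time.

\paragraph{Bounded Aggregation Problem.}
Let $M\le n/h^4$ and $s=O(h^2)$. We form $s$ disjoint \emph{layers} of $\lfloor n/s\rfloor$ nodes. For each \emph{name} $x\in\{1,\dots,M\}$, the \emph{team} of $x$ consists of the $x$-th node of every layer, and its first node is the \emph{leader}. In $O(1)$ rounds a leader can send $O(1)$ words to its whole team, along a tree of degree $h$. In the same time it can collect one word each from $O(h)$ team nodes.

Some of the teams participate, each with a key of $O(1)$ words and a vector that has one word at each team node. A bound $B\ge1$ is known to all nodes. Every participant is to learn whether at most $B$ participants have its key. If so, it is also to learn the smallest of their names and the sum of their vectors, again with one word per team node.

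\begin{lemma}\label{lem:bounded}
Any Bounded Aggregation Problem can be solved in $O(1+\log B/\log h)$ rounds, w.h.p.
\end{lemma}

The runtime does not depend on how far a key exceeds the bound. For $B=1$, each participant learns in constant time whether its key is unique.

\subsection{Sketches}\label{sec:sketch}

Fix a prime $p>2n^2$ that is a sufficiently large polynomial in $n$. For nodes $u<v$, let $\id(u,v)=un+v$ and let $\varphi(u,v)\in\mathbb{F}_p$ be uniformly random. Set $\id(v,u)=-\id(u,v)$ and $\varphi(v,u)=-\varphi(u,v)$. Every pair $\{u,v\}$ also gets a random \emph{level}, which is at least $i$ with probability $2^{-i}$ for $0\le i\le 2h+1$. All these choices are independent.

Given an interval $I$ of weights, the \emph{sketch} of a node $u$ has one entry for every $i$. It is the sum in $\mathbb{F}_p^2$ of $(\id(u,v),\varphi(u,v))$ over all edges $\{u,v\}$ with weight in $I$ and level at least $i$. The sketch of a set $X\subseteq V$ is the sum of the sketches of its nodes, so edges inside $X$ cancel. To \emph{decode} a sketch, we look for the first entry of the form $(\id(u,v),\varphi(u,v))$ and return $(u,v)$.

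\begin{lemma}\label{lem:sketch}
Let $X$ be independent of the random choices above, and let $d$ edges with weight in $I$ leave $X$.
\begin{enumerate}
\item W.h.p., entry $i$ equals $(\id(u,v),\varphi(u,v))$ if and only if $u\in X$ and $\{u,v\}$ is the only one of these $d$ edges with level at least $i$.
\item Exactly one of the $d$ edges has level at least $i$ with probability at least $x(1-x)$, where $x=d2^{-i}$. If $d\ge1$, then some $i$ has $x\in(1/4,1/2]$, and for this $i$ the probability is at least $3/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the levels. The first coordinate of an entry determines at most one candidate $(u,v)$. Unless the sum consists of exactly this term, the test on the second coordinate is a nontrivial linear equation in the values of $\varphi$. It holds with probability $1/p$. The probability in the second claim is $x(1-2^{-i})^{d-1}\ge x(1-x)$ for $d\ge1$. A suitable $i$ exists because $d\le n^2/2$.
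\end{proof}

\section{Minimum Spanning Tree}\label{sec:mst}

This section reduces the MST problem to $O(\log(2K))$ batches of spanning forest problems.

\paragraph{High-Level Description.}
We choose a pivot weight $t$ and compute the components formed by the edges of weight at most $t$. The light part of the MST lies inside these components. The heavy part is an MST of the graph in which they are contracted. We continue on all parts in parallel. A node may belong to very many of the resulting subproblems, but it works only for those in which its contracted vertex holds at most half of the nodes.

\paragraph{Tasks and Batches.}
A \emph{task} $P=(Q,\A,I)$ consists of a set $Q\subseteq V$, a partition $\A$ of $Q$ into at least two \emph{blocks}, and an interval $I$ of weights such that no edge with weight in $I$ leaves $Q$. The multigraph $G_P$ has the blocks as its vertices. Its edges are the edges of $G$ with weight in $I$ that join two different blocks.

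A block $A$ is \emph{large} if $|A|>|Q|/2$, and \emph{small} otherwise. The nodes of the small blocks are the \emph{members} of $P$. There is at most one large block, so every edge of $G_P$ is incident to a member.

A \emph{batch} is a set of tasks with the following two properties.
\begin{enumerate}
\item[(B1)] The sum of $|\A|-1$ over all tasks is at most $n-1$.
\item[(B2)] For each node $u$, the tasks containing $u$ can be ordered so that $A_1\subseteq Q_1\subseteq A_2\subseteq Q_2\subseteq\cdots$. Here $Q_i$ is the node set of the $i$-th task and $A_i$ is its block containing $u$.
\end{enumerate}
By (B1), a batch has fewer than $2n$ blocks. By (B2), every node satisfies
\begin{equation}\label{eq:telescope}
\sum_i\log\frac{|Q_i|}{|A_i|}\le\log n .
\end{equation}
Each membership contributes at least $1$ to this sum, so a node is a member of at most $\log n$ tasks.

We store a batch as a table that gives the task and the size of each block. In addition, every member of a task holds a record with the task, its interval, and the member's block. The nodes of a large block store nothing about the task.

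In Section~\ref{sec:forest} we show how to compute a spanning forest and the components of $G_P$, for all tasks $P$ of a batch together, in $O(\log n\log\log n)$ rounds (Theorem~\ref{thm:batch}).

\paragraph{Details of the Algorithm.}
We start with one task, in which $Q=V$, all blocks are singletons, and $I=[1,W]$. For a task $P$, let $\Lambda(P)$ be the set of weights in $I$ that occur on edges incident to members. The algorithm runs in \emph{phases} until no task remains. In a phase, all tasks do the following.
\begin{enumerate}
\item Compute the minimum and maximum of $\Lambda(P)$. If $|\Lambda(P)|\le1$, call $P$ \emph{final} and set $t=W$. Otherwise draw an odd number $\Theta(\log n)$ of independent uniform samples from $\Lambda(P)\setminus\{\max\Lambda(P)\}$, and let $t$ be their median.
\item Let $I^-=I\cap[1,t]$ and $I^+=I\setminus I^-$. Apply Theorem~\ref{thm:batch} to the tasks $(Q,\A,I^-)$. Let $C_1,\dots,C_r\subseteq Q$ be the node sets of the components found for $P$.
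\item If $P$ is final, add its spanning forest to the output and delete $P$. Otherwise replace $P$ by its \emph{children}, which are the tasks $(C_i,\{A\in\A\mid A\subseteq C_i\},I^-)$ for $1\le i\le r$ and the task $(Q,\{C_1,\dots,C_r\},I^+)$. Children with only one block are omitted.
\end{enumerate}
At the end we root the output forest, and every node reads the edge to its parent.

\begin{lemma}\label{lem:invariant}
After every phase the tasks form a batch, and every member of a child was a member of its parent. The output so far, together with any MSTs of the current graphs $G_P$, is an MST of $G$.
\end{lemma}

\begin{proof}
No edge with weight in $I^-$ leaves $C_i$, so the children are tasks. Their values of $|\A|-1$ sum to that of $P$, which gives (B1). In the chain of a node $u\in C_i$, the link $A\subseteq Q$ is replaced by $A\subseteq C_i$ and $C_i\subseteq Q$. Neither this nor the deletion of links violates (B2).

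A large block of $P$ is still large in its component $C_i$. This component is in turn a large block of the child with interval $I^+$. Hence no node becomes a member that was not one before.

On $G_P$, Kruskal's algorithm first builds an MST of each component $C_i$ from the edges with weight in $I^-$. It then builds an MST of the graph in which these components are contracted. So the union of any MSTs of the children is a spanning forest of $G_P$ of minimum weight. If $P$ is final, all edges of $G_P$ have the same weight, and every spanning forest is an MST.
\end{proof}

\begin{lemma}\label{lem:phases}
W.h.p., there are $O(\log(2K))$ phases, and each takes $O(\log n\log\log n)$ rounds.
\end{lemma}

\begin{proof}
Let $z=|\Lambda(P)|\ge2$. The rank of a sample in $\Lambda(P)$ is uniform in $\{1,\dots,z-1\}$. It is below $z/4$ with probability at most $1/4$, and above $3z/4$ with probability at most $1/4$. By a Chernoff bound, the rank of $t$ lies in $[z/4,3z/4]$, w.h.p. Children have no new members, so every child $P'$ satisfies $|\Lambda(P')|\le3z/4$. Initially $z=K$, which bounds the number of phases.

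To draw one sample, we take a shared random permutation of $\{1,\dots,W\}$. Each member proposes the first of its admissible weights in this order, and the first of all proposals is the sample. One Group Aggregation thus yields all samples of all tasks. In Step~3, the new table is obtained by sorting and summing block sizes. Each member looks up its at most two new records and keeps those in which it is still a member. Steps~1 and~3 therefore take $O(\log n)$ rounds, and Step~2 takes $O(\log n\log\log n)$ rounds.
\end{proof}

Together with Lemma~\ref{lem:newman}, the two lemmas prove our main theorem.

\begin{theorem}\label{thm:mst}
Let $G$ be a graph with $K\ge1$ distinct edge weights from $\{1,\dots,W\}$, where $W=\poly(n)$. An MST of $G$ can be computed in the Node-Capacitated Clique in $O(\log n\cdot\log\log n\cdot\log(2K))$ rounds, w.h.p. In particular, $O(\log^2 n\log\log n)$ rounds suffice for every $K$.
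\end{theorem}

\section{Computing Spanning Forests}\label{sec:forest}

We are given a batch and want a spanning forest of every $G_P$. The algorithm \emph{records} edges of $G_P$ as it finds them. The components of the graph of recorded edges on $\A$ are the \emph{fragments} of $P$. We identify a set of blocks with the union of their nodes, and call it \emph{open} if an edge of $G_P$ leaves it. A fragment is \emph{anchored} if it contains the large block. All nodes of an unanchored fragment are members.

Once no fragment is open, a spanning forest of the recorded edges is a spanning forest of $G_P$. We reach this state in three \emph{stages}. Stage~1 reduces the total number of open fragments to at most $n/h^4$, so that each of them can be given a team. Stage~2 leaves fewer than $2h^2$ open fragments in each task. Stage~3 merges the remaining ones.

\subsection{Bor\r{u}vka Steps}

Stages~1 and~3 use the following slow step.

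\begin{lemma}\label{lem:boruvka}
In $O(\log n)$ rounds, w.h.p., every unanchored fragment learns whether it is open, each open one records an edge that leaves it, and the fragments are updated. In every task, this at least halves the number of open unanchored fragments.
\end{lemma}

\begin{proof}
Let $d$ edges leave the fragment. We first estimate $d$, using $\Theta(\log n)$ independent level assignments. For each assignment and each $i$, a member computes the parity of the number of its edges with weight in $I$ and level at least $i$. These $O(\log^2 n)$ bits fit into $O(\log n)$ words. A Group Aggregation with XOR gives the corresponding parities for the edges leaving the fragment.

Choose the largest $i$ for which at least $1/8$ of the parities are odd. If $d=0$, there is no such $i$. Otherwise let $x=d2^{-i}$. A parity is odd with probability at least $3/16$ if $x\in(1/4,1/2]$, and with probability at most $1/16$ if $x\le1/16$. So w.h.p.\ an index is chosen, and it satisfies $x\in(1/16,1/2]$.

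A second Group Aggregation computes only entry $i$ of $\Theta(\log n)$ fresh sketches. By Lemma~\ref{lem:sketch}, each of them reveals a leaving edge with constant probability, so one does w.h.p. We look up the blocks of its endpoints; an endpoint without a record lies in the large block. The new fragments are then computed on the PRAM. Every new open unanchored fragment contains at least two old ones.
\end{proof}

\subsection{Details of the Algorithm}

\paragraph{Stage 1: Reduce the Number of Fragments.}
We perform $\lceil2+4\log h\rceil$ Bor\r{u}vka steps and determine the open unanchored fragments. There are at most $n/(2h^4)$ of them. We call them \emph{atoms}. If a task has an atom and a large block, its anchored fragment is an atom as well. Thus every open fragment is an atom, and there are $M\le n/h^4$ atoms.

We give the atoms the names $1,\dots,M$ and the corresponding teams. Every leader learns its task and the name of the task's anchored atom, if there is one. If a member $v$ of a task $P$ lies in an atom, it writes the atom's name to the memory cell $(P,v)$.

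\paragraph{Stage 2: Merge without Consulting the Members.}
Let
\[
U_j=n\cdot(256/257)^j ,
\]
and let $J$ be the largest index with $U_J\ge h^2$. Then $J=O(\log n)$ and $U_J<2h^2$. The stage consists of \emph{iterations} $1,\dots,J$. \emph{Time $j$} is the end of iteration $j$, and time $0$ is the start of the stage. Let $2^{\nu(j)}$ be the largest power of two that divides $j$, and let
\[
B_j=2^{7\cdot2^{\nu(j)}} .
\]

Every iteration has its own independent sketch, and all sketches are computed before the first iteration. An atom $X$ of a task $(Q,\A,I)$ \emph{supplies} iteration $j$ if
\begin{equation}\label{eq:supply}
|X|\le 8|Q|/U_j .
\end{equation}
For every $j$, the team of $X$ stores the $j$-th sketch of $X$ and a counter $0$ if $X$ supplies iteration $j$. Otherwise it stores a zero sketch and a counter $1$. Together these values form a vector of $O(h^2)$ elements of $\mathbb{F}_p$.

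We maintain two partitions of the atoms of each task. A \emph{piece} is a set of atoms whose vectors have already been added. Its name is the smallest name of its atoms, and the team of that name holds the sum. Each piece carries a \emph{tag}, and a \emph{cluster} is the union of all pieces with the same tag. Clusters describe what is known to be connected, and pieces may lag behind them. A cluster is \emph{compact} if it consists of one piece, and \emph{crowded} otherwise. At time $0$, every atom is a piece with a tag of its own.

For a piece $X$ at time $i$, let $\pi_{i,j}(X)$ be the piece that contains it at time $j\ge i$. An interval $[i,j]$ is \emph{dyadic} if its length $j-i$ is a power of two that divides $j$. For each dyadic interval, the leader of $X$ stores the name of $\pi_{i,j}(X)$ from time $j$ on, even if $X$ has been merged into another piece.

Iteration $j$ has five steps.
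\begin{enumerate}
\item \emph{Sample.} Every piece $X$ that forms a compact cluster, and whose $j$-th counter is zero, decodes its $j$-th sketch. If it obtains an edge $(u,v)$, it records the edge and becomes a \emph{searcher}.

\item \emph{Search.} Let $0=t_0<t_1<\dots<t_r=j-1$ be the partial sums of the binary expansion of $j-1$, starting with the largest term. Each $[t_l,t_{l+1}]$ is dyadic. For a searcher with edge $(u,v)$, let $Y_l$ be the piece of its task that contains $v$ at time $t_l$. All searchers move in lockstep along their \emph{stations} $v,Y_0,\dots,Y_r$.

At each station, a Bounded Aggregation with $B=1$ tells the searcher whether another searcher of its task is at the same station. If so, the searcher is \emph{blocked}. It stops and takes a new tag, which consists of $j$, the task, the position in the sequence, and the name of the station.

Otherwise it finds its next station. It obtains $Y_0$ from the cell $(P,v)$, where a blank cell stands for the anchored atom. It obtains $Y_{l+1}=\pi_{t_l,t_{l+1}}(Y_l)$ from the leader of $Y_l$. A searcher that is alone at $Y_r$ has \emph{arrived}.

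\item \emph{Join.} Every piece flips a coin. A searcher $X$ that has arrived asks $Y_r$ for its coin and its current tag. If $X$ has tails and $Y_r$ has heads, then $X$ \emph{adopts} this tag.

\item \emph{Merge.} All pieces perform a Bounded Aggregation with their tags as keys and with bound $B_j$. Each cluster with at most $B_j$ pieces becomes a single piece. The pieces of the other clusters stay as they are and learn that their cluster is crowded. This also determines $\pi_{j-1,j}$.

\item \emph{Shortcut.} For $a=1,\dots,\nu(j)$, let $i=j-2^a$ and $m=j-2^{a-1}$. We compute $\pi_{i,j}=\pi_{m,j}\circ\pi_{i,m}$, where both factors are already stored. Every piece $X$ of time $i$ takes part in a Bounded Aggregation with key $Y=\pi_{i,m}(X)$ and bound $\prod_{t=i+1}^mB_t$. Exactly one participant with key $Y$ has the same name as $Y$. Its leader stores the name of $\pi_{m,j}(Y)$ and contributes it, and the others contribute zero.
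\end{enumerate}

\paragraph{Stage 3: Finish.}
We recompute the fragments from all recorded edges and perform $\lceil\log(2h^2)\rceil$ further Bor\r{u}vka steps. We then compute a spanning forest of the recorded edges of each task on the PRAM.

\subsection{Analysis}

We first check that Stage~2 is well defined, then bound its runtime, and finally show that it makes enough progress. Nothing that is decided before iteration $j$ depends on the $j$-th sketch. Lemma~\ref{lem:sketch} therefore applies to all pieces that decode this sketch, and we may assume that no decoding returns a wrong edge.

\begin{lemma}\label{lem:structure}
Over time, the partitions into pieces and into clusters only become coarser. Every cluster lies within one fragment. Every cluster of an earlier time that is contained in an open cluster is open. All stations exist, and the bound in Step~5 is never exceeded.
\end{lemma}

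\begin{proof}
Pieces change only by merging. Only searchers change their tags, and a searcher is an entire cluster. So no cluster is ever split.

We show by induction that clusters lie within fragments. Searchers that are blocked at the same station have recorded edges to a common node or to a common earlier piece. Such a piece lies within one fragment by the induction hypothesis. A searcher that adopts a tag has recorded an edge to a piece with that tag.

An open cluster is therefore a proper subset of a component of $G_P$. The same holds for every earlier cluster inside it, so that cluster is open too.

The edge $(u,v)$ of a searcher joins two different fragments of time $0$. Hence the fragment of $v$ was open and is an atom. If the cell $(P,v)$ is blank, then $v$ is not a member and lies in the anchored atom. Finally, a piece of time $t$ consists of at most $B_t$ pieces of time $t-1$, which gives the bound in Step~5.
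\end{proof}

\begin{lemma}\label{lem:upload}
The vectors of all atoms can be set up in $O(\log n)$ rounds, w.h.p. In each task, fewer than $U_j/8$ atoms do not supply iteration $j$.
\end{lemma}

\begin{proof}
The atoms of a task are disjoint subsets of $Q$, so the second claim follows from~\eqref{eq:supply}. Since $U_j\ge16$, an atom that supplies some iteration has at most $|Q|/2$ nodes. It is therefore unanchored and consists of members.

Consider a member $u$ with block $A$ and atom $X\supseteq A$. The atom supplies only iterations with $16\le U_j\le8|Q|/|A|$. As $U_j$ decreases geometrically and $|Q|/|A|\ge2$, there are $O(\log(|Q|/|A|))$ such iterations. By~\eqref{eq:telescope}, $u$ contributes $O(\log n)$ sketches to all of its tasks together.

Each sketch has $O(\log n)$ words. One Group Aggregation, with the atom and the iteration as key, thus computes all sums. One record per key writes its sum to memory in $O(\log n)$ steps. The counters are written in the same way, and every team node reads its own word.
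\end{proof}

\begin{lemma}\label{lem:time}
The $J$ iterations take $O(\log n\log\log n)$ rounds in total, w.h.p.
\end{lemma}

\begin{proof}
Step~1 takes $O(1)$ rounds, since a leader collects only $O(h)$ words. In Steps~2 and~3, a searcher contacts a station only after learning that it is alone there. So all memory reads are exclusive, and a leader answers at most one query at a time. There are $O(\log J)$ stations, and each takes $O(1)$ rounds. By Lemma~\ref{lem:bounded}, Step~4 takes $O(2^{\nu(j)})$ rounds.

Consider a value of $a$ in Step~5. Every $t$ with $i<t\le m$ has $\nu(t)<a$, and at most $2^{a-1-b}$ of them have $\nu(t)=b$. Hence
\[
\log\prod_{t=i+1}^mB_t=7\sum_{t=i+1}^m2^{\nu(t)}\le7a\,2^{a-1}.
\]
Since $a\le\log J=O(\log h)$, this aggregation takes $O(2^a)$ rounds. Step~5 therefore takes $O(2^{\nu(j)})$ rounds. The total is
\[
\sum_{j=1}^JO\bigl(\log J+2^{\nu(j)}\bigr)=O(J\log J).\qedhere
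\]
\end{proof}

Now fix a task. Let $k_j$ be its number of open clusters at time $j$, and let $c_j$ be the number of those that are crowded. Crowded clusters do not search, so we must show that they are rare.

\begin{lemma}\label{lem:crowded}
If $k_i\le U_i$ for all $i<j$, then $c_j\le U_j/16$.
\end{lemma}

\begin{proof}
We have $c_0=0$. For $t\ge1$ and $t'=t-2^{\nu(t)}$, we claim that
\begin{equation}\label{eq:crowded}
c_t\le c_{t'}+k_{t'}/B_t .
\end{equation}
By Lemma~\ref{lem:structure}, an open crowded cluster of time $t$ is a union of open clusters of time $t'$. At most $c_{t'}$ of these unions contain a cluster that was crowded at time $t'$. Any other one consists of clusters that were single pieces at time $t'$. It has more than $B_t$ pieces at time $t$, and pieces never split. So it contains more than $B_t$ of the $k_{t'}$ open clusters of time $t'$. This proves~\eqref{eq:crowded}.

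Let $j_0=j$, $\nu_l=\nu(j_l)$, and $j_{l+1}=j_l-2^{\nu_l}$, until the sequence reaches $0$. The exponents $\nu_l$ are strictly increasing, so $j-j_{l+1}<2\cdot2^{\nu_l}$. Since $U_{t-1}\le2U_t$ for all $t$, we get $U_{j_{l+1}}\le2^{2\cdot2^{\nu_l}}U_j$. Applying~\eqref{eq:crowded} repeatedly gives
\[
c_j\le\sum_l\frac{U_{j_{l+1}}}{B_{j_l}}\le U_j\sum_l2^{-5\cdot2^{\nu_l}}\le\frac{U_j}{31}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:progress}
W.h.p., $k_j\le U_j$ for all $j\le J$.
\end{lemma}

\begin{proof}
We have $k_0\le n=U_0$. Fix the execution up to time $j-1$, and assume that the claim has held so far. By Lemma~\ref{lem:structure}, $k_j\le k_{j-1}$. We may therefore assume $k_{j-1}>U_j$.

Call a cluster \emph{ready} if it is open and compact, and all of its atoms supply iteration $j$. By Lemmas~\ref{lem:upload} and~\ref{lem:crowded}, the number of ready clusters is at least
\[
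U_j-U_{j-1}/16-U_j/8\ge U_j/2 .
\]
A ready cluster becomes a searcher if, for some $i$, exactly one of its leaving edges has level at least $i$. By Lemma~\ref{lem:sketch}, this has probability at least $3/16$. The event depends only on the levels of the leaving edges, and an edge leaves at most two clusters. By Lemma~\ref{lem:read}, at least $1/8$ of the ready clusters become searchers, except with probability $e^{-\Omega(U_j)}$.

Fix the searchers and the outcome of Step~2. We say that a searcher \emph{moves} if it is blocked or adopts a tag. A searcher $X$ that has arrived satisfies $Y_r\ne X$, so it moves with probability $1/4$. At most one searcher arrives at any piece. Each coin therefore influences at most two of these events. By Lemma~\ref{lem:read}, at least $1/8$ of the searchers move, except with probability $e^{-\Omega(U_j)}$. These are at least $U_j/128$ searchers.

Blocked searchers are united in groups of at least two. A searcher that adopts a tag joins the cluster of $Y_r$, which was open at time $j-1$. Its old tag disappears, because nobody adopts the tag of a piece with tails. The number of open clusters thus drops by at least half the number of moving searchers, and
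\[
k_j\le U_{j-1}-U_j/256=U_j .
\]
Since $U_j\ge h^2$, the failure probability is $e^{-\Omega(\log^2 n)}$.
\end{proof}

\begin{theorem}\label{thm:batch}
Given a batch, a spanning forest and the components of $G_P$ can be computed for all of its tasks $P$ in $O(\log n\log\log n)$ rounds, w.h.p.
\end{theorem}

\begin{proof}
After Stage~2, every open fragment is a union of clusters, at least one of which is open. By Lemma~\ref{lem:progress}, every task then has at most $U_J<2h^2$ open fragments. By Lemma~\ref{lem:boruvka}, no unanchored fragment is open after Stage~3. An edge leaving the anchored fragment would also leave an unanchored one, so no fragment is open at all.

Stages~1 and~3 consist of $O(\log\log n)$ Bor\r{u}vka steps. The time for Stage~2 is bounded by Lemmas~\ref{lem:upload} and~\ref{lem:time}. The Bor\r{u}vka steps record $O(n)$ edges in total, and in Stage~2 each of the $M$ leaders records at most $J$ edges. Every computation on the recorded edges therefore takes $O(\log n)$ rounds.
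\end{proof}

For the initial task of Section~\ref{sec:mst}, we have $G_P=G$. This gives the following corollary.

\begin{corollary}
A spanning forest and the connected components of any graph can be computed in $O(\log n\log\log n)$ rounds, w.h.p.
\end{corollary}

\section{Approximation and a Lower Bound}

\subsection{Approximate Minimum Spanning Trees}\label{sec:approx}

Let $0<\varepsilon\le1$. Every node replaces each incident weight $w$ by the smallest integer $w'$ that lies in the same interval $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. We then run the algorithm of Section~\ref{sec:mst} on the new weights.

\begin{theorem}
For weights in $\{1,\dots,W\}$ with $W=\poly(n)$, a spanning forest of weight at most $1+\varepsilon$ times the minimum can be computed in $O(\log n\cdot\log\log n\cdot\log(2+\varepsilon^{-1}\log W))$ rounds, w.h.p. If $1/\varepsilon\le\poly(\log n)$, this is $O(\log n(\log\log n)^2)$.
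\end{theorem}

\begin{proof}
Since $\log(1+\varepsilon)\ge\varepsilon$, at most $1+\varepsilon^{-1}\log W$ distinct weights remain. Theorem~\ref{thm:mst} gives the runtime. Let $F$ be the output and let $F^*$ be an MST for $w$. As $w'\le w\le(1+\varepsilon)w'$, we have
\[
w(F)\le(1+\varepsilon)w'(F)\le(1+\varepsilon)w'(F^*)\le(1+\varepsilon)w(F^*).\qedhere
\]
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

Broadcasting takes $\Omega(\log n/\log\log n)$ rounds~\cite{AGG19}, but a spanning forest algorithm is not required to broadcast anything. For completeness, we adapt the classical parity argument for PRAMs (see Beame and H{\aa}stad~\cite{BH89}). We use Boppana's theorem~\cite{Bop97}: a function computed by an unbounded fan-in circuit of size $S$ and depth $d$ has average sensitivity at most $(C\log S)^{d-1}$, where $C$ is an absolute constant.

\begin{theorem}
Every algorithm that computes a spanning forest with probability at least $2/3$ needs $\Omega(\log n/\log\log n)$ rounds, even on graphs of maximum degree $2$.
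\end{theorem}

\begin{proof}
Let $N=\lfloor n/2\rfloor$. For $x\in\{0,1\}^N$, take the nodes $(i,a)\in\mathbb{Z}_N\times\{0,1\}$ and the edges $\{(i,a),(i+1,a\oplus x_i)\}$. Add an isolated node if $n$ is odd. The edges form one cycle if $x$ has odd parity, and two cycles otherwise. So a spanning forest omits two edges if and only if the parity is even.

Suppose that the algorithm takes $T\le\log n$ rounds. Let overloaded nodes receive the messages of the $\kappa$ smallest senders. Fix the random bits so that the algorithm is correct for at least $2/3$ of all $x$.

The state of a node consists of two input bits and the messages it has received, which is $O(\log^3 n)$ bits. Any bit that is a function of a state has a formula of depth two and size $2^{O(\log^3 n)}$. This covers whether the node sends to a given recipient, what it sends, and what it outputs. For $r\le\kappa$, the statement that $u$ is the $r$-th smallest sender to $v$ is an OR of at most $n^\kappa$ conjunctions. One round therefore adds constant depth. So does the final test for two unreported edges.

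We obtain a circuit of depth $O(T+1)$ and size $2^{O(\log^3 n)}$ that agrees with parity on $2/3$ of all inputs. Its Fourier coefficient of degree $N$ is at least $1/3$, so its average sensitivity is at least $N/9$. Boppana's theorem gives $(\log n)^{O(T+1)}\ge N/9$, and the claim follows.
\end{proof}

An exact or approximate MST is a spanning forest, so the bound holds for all problems in Table~\ref{tab:results}.

\section{Conclusion}

Under node capacities, spanning forests and approximate MSTs of arbitrarily dense graphs can be computed in almost logarithmic time. For exact MSTs, our bound grows logarithmically with the number of distinct weights. It is within a factor of $O((\log\log n)^3)$ of the optimum when this number is polylogarithmic. We do not claim that the dependence on $K$ is optimal for larger $K$.

It would be interesting to know whether $O(\log n)$ rounds suffice for a spanning forest. Our algorithm also uses lost messages to detect contention, and we leave open whether the same bounds can be reached without ever overloading a node.

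\appendix

\section{Communication Primitives}\label{app:primitives}

\subsection{PRAM Simulation}

\begin{proof}[Proof of Lemma~\ref{lem:pram}]
We follow~\cite{Now18}, but hash the memory as in~\cite{MV84}. Each cell is stored at an independently and uniformly chosen node. A step of the PRAM accesses $O(n\log n)$ distinct cells, and these do not depend on the placement. By a Chernoff bound, every node receives at most $\kappa$ requests, w.h.p., and it answers them in the next round. A node issues $O(\log n)$ requests. W.h.p.\ only $O(1)$ of them go to the same node, and these fit into one message.
\end{proof}

\subsection{Group Aggregation Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Give each record a processor. After sorting the keys and computing prefix sums, each record knows the size of its group and its rank $r\ge1$ in it. Making rank $\lfloor r/2\rfloor$ the parent of rank $r$ defines a binary tree of depth $O(\log n)$ on each group. Parent and child communicate through cells addressed by the key and the rank of the child. The coordinates are combined towards the root one after the other in a pipeline, and the results are sent down in the same way. This takes $O(\log n)$ steps with exclusive accesses.
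\end{proof}

\subsection{Bounded Aggregation Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
The leaders send their keys to their teams. Afterwards each layer works on its own coordinate, so it suffices to describe one layer. In it we reserve $H=\Theta(\log n)$ disjoint sets of $2M$ \emph{hosts}, where $H\le\kappa$ and no host is a team node. This is possible because a layer has $\Omega(n/h^2)$ nodes and $M\le n/h^4$.

We first describe a constant-time \emph{combining step}. Suppose that some participants are divided into groups, and each knows an identifier of its group of $O(1)$ words. Fresh random functions assign to each identifier one host from each of the $H$ sets. Every participant sends its identifier, name, and values to the $H$ hosts of its group. A host that receives $\kappa$ messages ignores all of them. A host that receives fewer has seen all members of every group assigned to it. It replies to each sender with the sums and the smallest name of the sender's group.

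A group with at least $\kappa$ members gets no reply. Now consider a smaller group. There are at most $M$ groups, so in each set its host serves no other group with probability at least $1/2$. These $H$ events are independent, and hence all members get a reply, w.h.p. Through the first host that replied, the member with the smallest name can later send a message to the whole group in two rounds. This overloads no node.

We may assume $B\le n$. Let $R=\lceil\log B/\log h\rceil$. Each participant draws a random string of $R$ digits from $\{1,\dots,h\}$. It starts as a \emph{representative}, holding its own value and a count of $1$. For $r=R,R-1,\dots,0$, we group the representatives by their key and the first $r$ digits of their string, and perform a combining step. A group that gets a reply is replaced by its member with the smallest name, which takes over the summed values and counts. In any other group, all members remain representatives.

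If the group of a key gets a reply for $r=0$, its last representative knows the sum, the count, and the smallest name of all participants with that key. It sends the result back through the combining steps in reverse order. A participant concludes that the bound is exceeded if it receives no result, or a count above $B$.

It remains to show that a key with at most $B$ participants gets a result. For $r=R$, each possible group has expected size at most $B/h^R\le1$. W.h.p., all of them have fewer than $\kappa$ members. By induction, every later group then has at most $h<\kappa$ members, so all combining steps for this key succeed. The algorithm takes $O(R+1)$ rounds.
\end{proof}

\subsection{Removing the Shared String}

If all the high-probability events in this paper occur, the only nodes that are ever overloaded are hosts in a combining step. They ignore what they receive in that round. The execution is then determined by the input and the shared string, whichever messages are dropped. Hence our algorithms satisfy the hypothesis of Lemma~\ref{lem:newman}.

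\begin{proof}[Proof of Lemma~\ref{lem:newman}]
There are at most $(W+1)^{n^2}$ inputs. Draw a list of $L=\lceil4n^{c+2}\ln(W+1)\rceil$ independent strings. For a fixed input, more than $2Ln^{-c}$ of them fail to be good with probability at most $e^{-Ln^{-c}/3}<(W+1)^{-n^2}$. So there is a list in which, for every input, at most a $2n^{-c}$ fraction of the strings is not good.

The strings come from a finite set. Every node can therefore compute the lexicographically first such list from $n$ and $W$ alone. Node $0$ picks a uniformly random position in the list, which takes $O(\log n)$ bits, and broadcasts it along a binary tree.
\end{proof}

\end{document}
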